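\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\BG}{\mathbb{G}}
\newcommand{\CV}{\mathcal{V}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CR}{\mathcal{R}}
\newcommand{\SG}{\mathsf{G}}
\newcommand{\SM}{\mathsf{M}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fsl}{\mathfrak{sl}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\Sp}{Sp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
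\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Necessary and Sufficient Conditions for Vibrational Stabilizability of Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vibrational control stabilizes a system by zero-mean periodic variations of its parameters, without measuring its state. For linear networks in which only existing edges may vibrate, Qin, Pasqualetti, Bassett and van Gerven gave sufficient conditions for stabilizability and left an exact characterization open. We show that, with unrestricted amplitudes, a network is stabilizable if and only if every strongly connected component has negative trace. More generally, for any prescribed set of vibrating links (edges between distinct nodes), we give a necessary and sufficient condition and the optimal exponential rate. Finite sums of sinusoids attain this rate at every prescribed period. If the vibrating links keep each component strongly connected, one waveform, independent of the weights, stabilizes every stabilizable network on the given graph once its frequency and amplitude are scaled up enough. For stabilizable networks with generic weights, we also determine the minimum number of vibrating links.
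\end{abstract}

\section{Introduction}

\IEEEPARstart{P}{ower} grids, neural circuits and many other networks work properly only while some operating state is stable. Feedback can restore stability, but it needs measurements that are often unavailable. Vibrational control needs none: it lets some parameters oscillate around their nominal values according to a schedule fixed in advance~\cite{Meerkov}.

In a network, the parameters that can oscillate are the weights of existing connections. Motivated by brain stimulation, Qin, Pasqualetti, Bassett and van Gerven~\cite{Qin} studied linear networks under this constraint, extending~\cite{Nobili}. Their main result~\cite[Th.~3]{Qin} states that $\dot x=Ax$ is stabilizable if $A+\Delta$ is Hurwitz for some $\Delta$ assembled from certain local modifications with disjoint sets of vibrating edges. These modifications rely on cycles of length two and trails of length three. The authors note that the condition can be hard to check, and they pose the gap between sufficiency and necessity as an open problem. This paper closes that gap. It also solves the harder problem in which only prescribed links between distinct nodes may vibrate.

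\textbf{Related work.}
Without a sparsity constraint, Meerkov~\cite{Meerkov} showed that a nonderogatory matrix is vibrationally stabilizable exactly when its trace is negative. The trace also governs stabilization by noise~\cite{ACW} and by rotation~\cite{CDI}. Sparse systems with periodic inputs are treated in~\cite{Gharesifard}. The closest recent result is that of Belabbas, Bivziuk, Liberzon and Zharnitsky~\cite{BBLZ}: a zero pattern supports some stable time-varying system if and only if every node lies in a strongly connected component with a self-loop. There, all admissible entries are free inputs, with no nominal matrix and no constraint on the means. When all edges may vibrate, we use the same reduction to components, Liouville's formula, and commutators along paths.

With one vibrating link, our problem is a zero-mean case of Brockett's problem on time-varying memoryless output feedback~\cite{Brockett}. Sufficient conditions and low-dimensional criteria for that problem appear in~\cite{Leonov,MA}. With several links the gain is decentralized, and our clusters and fixed modes adapt the strongly connected subsystems of~\cite{CM} and the quotient fixed modes of~\cite{GA}. Agrachev, Kazandjian and Pozzoli~\cite{AKP} proved small-time controllability on $\SL_2(\R)$ with one nilpotent input matrix. Theorem~\ref{th:assign} below extends this to irreducible families with rank-one nilpotent input matrices in every dimension, and to zero-mean inputs.

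\textbf{Contribution.}
We obtain four results, all with unrestricted amplitudes. First, for every matrix $A$ and every set of vibrating links, we find the smallest achievable growth rate, and hence an exact test for stabilizability (Theorem~\ref{th:main}). The rate is attained at every period, however short. In the setting of~\cite{Qin}, the test says that each strongly connected component must have negative trace (Corollary~\ref{co:all}). Second, we describe what vibrations can assign: the monodromy matrix of each irreducible block (Theorem~\ref{th:assign}), and the averaged matrix of a strongly connected network with at least three nodes (Theorem~\ref{th:func}). Third, when the vibrating links keep the components strongly connected, the waveform can be chosen without knowing the weights (Theorem~\ref{th:universal}). Fourth, for stabilizable networks with generic weights, we express the minimum number of vibrating links through maximum matchings (Theorem~\ref{th:min}).

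\textbf{Notation}:
The digraph $\BG(A)=(\CV,\CE)$ of $A\in\R^{n\times n}$ has nodes $\CV=\{1,\dots,n\}$ and an edge $(j,i)$ from $j$ to $i$ whenever $a_{ij}\neq0$. An edge is a \emph{self-loop} if $i=j$ and a \emph{link} otherwise. We abbreviate ``strongly connected component'' to SCC; an SCC may be a single node. The standard basis vectors are $\mathbf e_i$, and $E_{ij}=\mathbf e_i\mathbf e_j^\top$. The norm is the spectral norm. For $M\in\R^{m\times m}$, let $\mu(M)=\tr M/m$. We write $\SL_m$ and $\fsl_m$ for the real matrices of determinant one and of trace zero. For an invertible skew-symmetric $\Omega$, let $\Sp(\Omega)=\{g:g^\top\Omega g=\Omega\}$. A family of $m\times m$ matrices is \emph{irreducible} if its only common invariant subspaces in $\R^m$ are $\{0\}$ and $\R^m$.

\section{Problem Formulation}

We study the network system
\begin{equation}\label{eq:sys}
\dot x=Ax,\qquad A=[a_{ij}]\in\R^{n\times n},
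\end{equation}
in which $a_{ii}$ is the intrinsic rate of node $i$ and $a_{ij}$ is the weight of the edge $(j,i)$.

\subsection{Vibrational Control}

Following~\cite{Qin}, a \emph{vibrational control} is a matrix $W(t)=[w_{ij}(t)]$ whose entries are locally integrable, periodic and of zero mean, with $w_{ij}\equiv0$ whenever $a_{ij}=0$. Different entries may have different periods. The controlled system is
\begin{equation}\label{eq:ctr}
\dot x=\big(A+W(t)\big)x.
\end{equation}
Let $\Phi(t)$ be its transition matrix from time $0$. Its \emph{growth rate} is
\[
\lambda(W)=\limsup_{t\to\infty}\tfrac1t\log\|\Phi(t)\|.
\]

Our lower bounds hold for general vibrational controls. The controls we construct belong to a smaller class. A \emph{multisine of period $T$} is a finite sum
\[
\sum_{\ell=1}^{L}\alpha_\ell\sin(2\pi\ell t/T+\phi_\ell),
\]
or a matrix of such sums.

\subsection{Vibrational Control Through a Driver Set}

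A \emph{driver set} $\CD$ is a set of links of $\BG(A)$, called \emph{drivers}. For $e=(j,i)\in\CD$, put $b_e=\mathbf e_i$ and $c_e=\mathbf e_j^\top$. A control supported on $\CD$ has the form $W(t)=\sum_{e\in\CD}w_e(t)B_e$, where
\begin{equation}\label{eq:rankone}
B_e=b_ec_e\neq0,\qquad c_eb_e=0.
\end{equation}

\begin{definition}[Vibrational stabilizability]
The system~\eqref{eq:sys} is \emph{vibrationally stabilizable} if some vibrational control makes~\eqref{eq:ctr} asymptotically stable. It is \emph{stabilizable through $\CD$} if this control can be supported on $\CD$.
\end{definition}

The first notion is that of~\cite[Def.~1]{Qin}, and it allows self-loops to vibrate.

\section{Monodromy Matrices and Functioning Networks}

We describe the effect of a vibration in two ways. The first is exact. If $W$ has period $T$, then $\Phi(T)$ is called the \emph{monodromy matrix}, and its spectral radius is $\ee^{T\lambda(W)}$. In this case $\lambda(W)<0$ implies exponential stability.

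The second is the averaged description used in~\cite{Meerkov,Qin}. Let $V$ be continuous and $2\pi$-periodic, and put
\begin{equation}\label{eq:fast}
W_\varepsilon(t)=\frac1\varepsilon V\Big(\frac t\varepsilon\Big),\qquad\varepsilon>0.
\end{equation}
Let $\Psi'=V\Psi$ with $\Psi(0)=I$, and suppose that $\Psi(2\pi)=I$. The \emph{functioning network} is the network with matrix
\begin{equation}\label{eq:avg}
\bar A=\frac1{2\pi}\int_0^{2\pi}\Psi(s)^{-1}A\Psi(s)\,ds.
\end{equation}
Note that $\tr\bar A=\tr A$. We will need the following averaging estimate. Proofs not given in the text are in the Appendix.

\begin{lemma}\label{le:avg}
Let $\chi=\max_s\|\Psi(s)\|\,\|\Psi(s)^{-1}\|$. If $\bar A-\mu(A)I$ is skew-symmetric, then for every $\varepsilon>0$,
\[
\lambda(W_\varepsilon)\le\mu(A)+4\pi\chi^2\varepsilon\,\|A-\mu(A)I\|^2 .
\]
\end{lemma}

\begin{remark}\label{re:blind}
The averaged description is too coarse for small driver sets. Suppose that the only driver is $e=(j,i)$ and that $a_{ji}=0$. Then $\Psi=I+\psi B_e$ for a scalar function $\psi$, and $B_eAB_e=0$. Hence $\bar A=(I-\bar\psi B_e)A(I+\bar\psi B_e)$, where $\bar\psi$ is the mean of $\psi$, so $\bar A$ is similar to $A$. Example~\ref{ex:ring} shows that such a driver can nevertheless stabilize the network.
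\end{remark}

\section{Vibrational Modification of Irreducible Blocks}

We begin with systems that cannot be split into a cascade of smaller ones.

\subsection{Modifying the Monodromy Matrix}

Let $\CD$ be a nonempty finite set. Consider an irreducible family $\{F,B_e:e\in\CD\}$ of $m\times m$ matrices, where~\eqref{eq:rankone} holds for some columns $b_e$ and rows $c_e$. Call the family \emph{Hamiltonian} if there is an invertible skew-symmetric $\Omega$ for which $\Omega(F-\mu(F)I)$ and all $\Omega B_e$ are symmetric. Put $\SG=\Sp(\Omega)$ in that case, and $\SG=\SL_m$ otherwise.

\begin{theorem}[Monodromy assignment]\label{th:assign}
For such a family and any $T>0$, the monodromy matrices of
\[
\dot x=\Big(F+\sum_{e\in\CD}w_e(t)B_e\Big)x,
\]
as the $w_e$ range over the multisines of period $T$, form exactly the set $\ee^{T\mu(F)}\SG$. In particular, $\ee^{T\mu(F)}I$ is one of them.
\end{theorem}

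The difficulty is that the drift $F$ can neither be reversed nor be allowed to act for long. The proof gets around this by steering one vector at a time. A short pulse on $e$ multiplies the state by a shear $I+uB_e$. If a chosen vector $x$ has first been steered to $b_e$, this pulse acts in the initial coordinates as a shear along $x$. Shears along the same direction add. Repeated visits therefore produce any shear along $x$ in $\SG$, together with any prescribed integral of the input. A bounded number of shears then produces any element of $\SG$.

\subsection{Modifying the Functioning Network}

When the drivers alone form a strongly connected graph, the dependence of $\bar A$ on $A$ can be prescribed.

\begin{theorem}[Assignment of the functioning network]\label{th:func}
Let $n\ge3$, let $\CD$ be a set of links such that $(\CV,\CD)$ is strongly connected, and let $\CL:\fsl_n\to\fsl_n$ be linear. There is a multisine $V$ of period $2\pi$, supported on $\CD$, such that $\Psi(2\pi)=I$ and
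\[
\bar A=\mu(A)I+\CL\big(A-\mu(A)I\big)\quad\text{for all }A\in\R^{n\times n}.
\]
\end{theorem}

In~\cite{Qin}, a perturbation $\Delta$ is called \emph{realizable} if some vibration gives $\bar A=A+\Delta$.

\begin{corollary}[Realizable perturbations]
If $\BG(A)$ is strongly connected and $n\ge3$, then $\Delta$ is realizable if and only if $\tr\Delta=0$.
\end{corollary}

Indeed, averaging preserves the trace. Conversely, $A-\mu(A)I$ is nonzero, so a suitable $\CL$ sends it to any given element of $\fsl_n$. In such a network, any collection of links can thus be increased, decreased, removed or created at once, with all other entries unchanged.

\section{Simultaneous Modification of Multiple Blocks}

Now let $A$ and the driver set $\CD$ be arbitrary. Choose a maximal chain of subspaces invariant under $A$ and all $B_e$, $e\in\CD$. In a basis adapted to the chain, these matrices are block upper triangular. Denote their diagonal blocks by $A_p$ and $B_{e,p}$, $p=1,\dots,r$. By maximality, each family $\{A_p,B_{e,p}:e\in\CD\}$ is irreducible. We call any such representation an \emph{irreducible block form}, and we put $\CD_p=\{e\in\CD:B_{e,p}\ne0\}$.

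The relevant data of this form can be found without searching for invariant subspaces.

\begin{definition}[Driver clusters]
For $e,f\in\CD$, write $e\to f$ if $c_fA^kb_e\neq0$ for some $0\le k<n$. A \emph{cluster} is an SCC of the digraph $(\CD,\to)$ that contains a cycle, possibly of length one. The \emph{modes} of a cluster $\CC$ are the eigenvalues, with multiplicity, of the state matrix of a minimal realization of
\[
\Theta_\CC(\zeta)=\big[c_f(\zeta I-A)^{-1}b_e\big]_{f,e\in\CC}.
\]
\end{definition}

\begin{lemma}[Block structure]\label{le:blocks}
Every irreducible block form has the following properties.
\begin{enumerate}
\item[(i)] The sets $\CD_p$ are pairwise disjoint. For $e\in\CD_p$, the matrix $B_{e,p}$ has the form~\eqref{eq:rankone}.
\item[(ii)] The nonempty sets $\CD_p$ are exactly the clusters, and the modes of $\CD_p$ are the eigenvalues of $A_p$.
\item[(iii)] If $\CD_p=\emptyset$, every eigenvalue of $A_p$ has real part $\mu(A_p)$.
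\end{enumerate}
\end{lemma}

Remove the modes of all clusters from the spectrum of $A$, counting multiplicity, and call the remaining eigenvalues the \emph{fixed modes}. Define $\mu_\CD$ as the largest of the following numbers: the arithmetic mean of the modes of each cluster, and the real part of each fixed mode. By Lemma~\ref{le:blocks}, every irreducible block form satisfies
\begin{equation}\label{eq:muD}
\mu_\CD=\max_{1\le p\le r}\mu(A_p).
\end{equation}

Since the sets $\CD_p$ are disjoint, Theorem~\ref{th:assign} can be applied to each block separately. This gives the next statement, in which $\SG_p$ is the group of the family $\{A_p,B_{e,p}:e\in\CD_p\}$.

\begin{corollary}[Simultaneous assignment]\label{co:simul}
Let $T>0$. Choose $M_p\in\ee^{T\mu(A_p)}\SG_p$ if $\CD_p\neq\emptyset$, and put $M_p=\ee^{TA_p}$ otherwise. There is a multisine of period $T$, supported on $\CD$, for which $\Phi(T)$ is block upper triangular with diagonal blocks $M_1,\dots,M_r$ in the chosen basis.
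\end{corollary}

\section{Vibrational Stabilizability}

We now combine these results to characterize the stabilizability of whole networks.

\subsection{General Condition}

\begin{theorem}[Vibrational stabilizability]\label{th:main}
Let $A\in\R^{n\times n}$, and let $\CD$ be any set of links of $\BG(A)$. The system~\eqref{eq:sys} is stabilizable through $\CD$ if and only if $\mu_\CD<0$, that is, if and only if
\begin{enumerate}
\item[(i)] the modes of each cluster have a negative sum, and
\item[(ii)] each fixed mode has a negative real part.
\end{enumerate}
Moreover, $\lambda(W)\ge\mu_\CD$ for every vibrational control $W$ supported on $\CD$. For every $T>0$, some multisine of period $T$ supported on $\CD$ attains $\lambda(W)=\mu_\CD$.
\end{theorem}

Algorithm~\ref{alg} checks these conditions by Kalman decompositions and one Routh--Hurwitz test. It involves no search for a stabilizing perturbation.

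\begin{algorithm}[t]
\caption{Test for Stabilizability Through $\CD$}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} matrix $A$ and driver set $\CD$
\State Build the digraph $(\CD,\to)$ and list its clusters
\For{each cluster $\CC$}
\State Compute the characteristic polynomial $P_\CC$ of a minimal realization of $\Theta_\CC$
\EndFor
\State Put $P_0(\zeta)=\det(\zeta I-A)/\prod_\CC P_\CC(\zeta)$
\State Accept if and only if $P_0$ is Hurwitz (or constant) and the roots of each $P_\CC$ have a negative sum
\end{algorithmic}
\end{algorithm}

Let $\CV_1,\CV_2,\dots$ be the SCCs of $\BG(A)$, and let $A^{(q)}$ be the principal submatrix of $A$ indexed by $\CV_q$. Letting all edges vibrate answers the question raised in~\cite{Qin}.

\begin{corollary}[All edges available]\label{co:all}
The system~\eqref{eq:sys} is vibrationally stabilizable if and only if
\[
\sum_{i\in\CV_q}a_{ii}<0\quad\text{for every SCC }\CV_q .
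\]
The smallest growth rate is $\max_q\mu(A^{(q)})$. At every period, it is attained by a multisine that leaves the self-loops unchanged.
\end{corollary}

In particular, every network with $a_{ii}<0$ for all $i$ is vibrationally stabilizable. Theorem~4 of~\cite{Qin} reaches this conclusion under three further conditions on the graph, all of which can therefore be dropped.

\begin{example}\label{ex:ring}
Consider a directed ring $1\to2\to\dots\to n\to1$ with $n\ge3$, arbitrary intrinsic rates, and arbitrary nonzero link weights. For $\CD=\{(n,1)\}$,
\[
\Theta_\CD(\zeta)=\frac{a_{21}a_{32}\cdots a_{n,n-1}}{\det(\zeta I-A)}.
\]
Nothing cancels, so $\CD$ is a cluster and there are no fixed modes. This one link stabilizes the ring if and only if $\tr A<0$.

For instance, take $n=3$, $a_{ii}=-1$ and link weights $2$. Then $A$ has the eigenvalue $1$, yet for every $T>0$ the monodromy matrix can be made equal to $\ee^{-T}I$. This ring has no cycle of length two and no path of length three, so the constructions of~\cite{Qin} do not apply to it.
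\end{example}

\begin{example}\label{ex:star}
Let
\[
A=\begin{bmatrix}-5&1&1\\1&1&0\\1&0&1\end{bmatrix},
\]
whose characteristic polynomial is $(\zeta-1)(\zeta^2+4\zeta-7)$. Any single link gives $\Theta_\CD=1/(\zeta^2+4\zeta-7)$. The eigenvalue $1$ is then fixed, and stabilization is impossible. The set $\CD=\{(1,2),(2,1)\}$ is one cluster, and $A$ is controllable and observable from the nodes $1$ and $2$. Hence $\mu_\CD=-1$. These two links stabilize the network, although neither touches the unstable node $3$.
\end{example}

\begin{remark}[Nodes of higher dimension]
The proof of Theorem~\ref{th:main} uses nothing about the $B_e$ except~\eqref{eq:rankone}. The theorem therefore holds for nodes of any dimension, provided each input multiplies a rank-one coupling between two distinct nodes. For such couplings this settles another question in~\cite{Qin}.

The rank condition cannot be dropped. Identify $\R^4$ with $\mathbb C^2$ and consider, with real inputs,
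\[
\dot z_1=-\tfrac12z_1+(w_{12}-\mathrm i)z_2,\quad
\dot z_2=-\tfrac12z_2+(w_{21}+\mathrm i)z_1 .
\]
The drift and input matrices generate all complex $2\times2$ matrices as a real algebra, so they form an irreducible family. The trace is negative. However, $h=\operatorname{Im}(\bar z_1z_2)$ satisfies $\dot h=-h+|z_1|^2+|z_2|^2\ge h$, so no input stabilizes the system.
\end{remark}

\subsection{Structural Condition}

The inputs in Theorem~\ref{th:main} depend on $A$ and $T$. With enough drivers, one waveform of the classical type~\eqref{eq:fast} serves for all weights.

\begin{theorem}[Weight-independent stabilization]\label{th:universal}
Let $\BG=(\CV,\CE)$ be a digraph, and let $\CD$ be a set of its links such that $(\CV,\CD)$ has the same SCCs as $\BG$. There are a multisine $V$ of period $2\pi$, supported on $\CD$, and a constant $\kappa>0$ such that
\[
\lambda(W_\varepsilon)\le\max_q\Big(\mu(A^{(q)})+\kappa\varepsilon\big\|A^{(q)}-\mu(A^{(q)})I\big\|^2\Big)
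\]
for all $\varepsilon>0$ and all $A$ with $\BG(A)=\BG$. Hence each vibrationally stabilizable network on $\BG$ is stabilized by $W_\varepsilon$ for all sufficiently small $\varepsilon$.
\end{theorem}

There is always such a set with at most $2(n-1)$ links: take a spanning in-tree and a spanning out-tree in each SCC.

If the weights are known, far fewer links may suffice. A \emph{matching} is a set of edges, possibly including self-loops, no two of which leave the same node or enter the same node. Let $\nu_q$ be the largest size of a matching inside $\CV_q$, and put $\delta_q=|\CV_q|-\nu_q$.

\begin{theorem}[Minimum number of drivers]\label{th:min}
Fix $\BG=(\CV,\CE)$. For all $A$ with $\BG(A)=\BG$ whose weights lie outside a proper algebraic subset of $\R^\CE$, the following holds. Suppose that~\eqref{eq:sys} is vibrationally stabilizable, and let $\mathcal U=\{q:A^{(q)}\text{ is not Hurwitz}\}$. Then the smallest driver set through which it is stabilizable has
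\[
\sum_{q\in\mathcal U}\max\{1,2\delta_q\}
\]
links. If also $\delta_q=0$ for all $q\in\mathcal U$, the system is stabilizable through $\CD$ exactly when $\CD$ contains a link inside each $\CV_q$ with $q\in\mathcal U$.
\end{theorem}

The condition $\delta_q=0$ holds whenever every node has a self-loop. Example~\ref{ex:star} shows that the restriction to generic weights is needed. The theorem is a counterpart, for vibrating links, of the count of driver nodes in~\cite{LSB}.

\section{Conclusion}

For any set of vibrating links, the traces of the irreducible blocks are the only obstruction to stabilization, and they determine the best rate at every period. When all edges may vibrate, these blocks are the SCCs.

Several questions remain. Our proofs do not bound the amplitudes or the number of harmonics, whereas the designs of~\cite{Qin}, where they apply, use one explicit sinusoid per edge. It would be useful to know when one sinusoid per driver suffices, and what can be achieved under an amplitude bound. Theorem~\ref{th:main} also does not cover prescribed sets of edges that contain self-loops, or couplings of rank greater than one.

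\appendix

\subsection{Proof of Lemma~\ref{le:avg}}

Put $A_0=A-\mu(A)I$ and $\theta=2\pi\varepsilon\chi\|A_0\|$. Substitute $x=\ee^{t\mu(A)}\Psi(s)z$ with $s=t/\varepsilon$. The monodromy matrix is then $\ee^{2\pi\varepsilon\mu(A)}Z$, where $Z$ is the transition matrix of $z'=\varepsilon\Psi^{-1}A_0\Psi z$ over $[0,2\pi]$.

The term of order $k$ in the Peano--Baker series of $Z$ has norm at most $\theta^k/k!$. The first-order term $S=2\pi\varepsilon(\bar A-\mu(A)I)$ is skew-symmetric, so $\|I+S\|\le\sqrt{1+\theta^2}$. For $\theta\le1$ we obtain
\[
\|Z\|\le1+\theta^2/2+(\ee^\theta-1-\theta)\le\ee^{2\theta^2}.
\]
For $\theta>1$ we have $\|Z\|\le\ee^\theta\le\ee^{2\theta^2}$. Hence $\lambda(W_\varepsilon)\le\mu(A)+2\theta^2/(2\pi\varepsilon)$, as claimed.\hfill$\square$

\subsection{From Pulses to Multisines}

Theorems~\ref{th:assign} and~\ref{th:func} are first proved for impulsive inputs. Consider a matrix equation
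\begin{equation}\label{eq:X}
\dot X=\Big(F+\sum_{e\in\CD}w_e(t)H_e\Big)X,\qquad X(0)=I.
\end{equation}
A \emph{train} of duration $\tau$ consists of drivers $e_1,\dots,e_l$, real strengths $u_1,\dots,u_l$, and waiting times $\tau_0,\dots,\tau_l\ge0$ with sum $\tau$. Its \emph{transition matrix} is
\[
\ee^{\tau_lF}\ee^{u_lH_{e_l}}\cdots\ee^{\tau_1F}\ee^{u_1H_{e_1}}\ee^{\tau_0F}.
\]
The train is \emph{balanced} if, for each driver, the strengths of the pulses on that driver sum to zero.

\begin{lemma}\label{le:smooth}
Let $F$ and all $H_e$ belong to the Lie algebra of a closed subgroup $\SM$ of a real general linear group, and let $T>0$. Suppose that every element of $\SM$ is the transition matrix of a balanced train of duration $T/2$. Then every element of $\SM$ equals $X(T)$ in~\eqref{eq:X} for some multisines $w_e$ of period $T$.
\end{lemma}

\begin{proof}
Group the balanced trains of duration $T/2$ by their sequence of drivers and by which waiting times vanish. Each class is a relatively open subset of an affine space, and the transition matrix is a smooth map from it to $\SM$. There are countably many classes, and their images cover $\SM$. By Sard's theorem, one of these maps is a submersion at some point. Call its value there $g_0$.

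Let $g\in\SM$. Follow the trains of this class by a fixed balanced train of duration $T/2$ with transition matrix $gg_0^{-1}$. A submersion has local sections. We thus obtain a closed coordinate ball $K\subset\SM$ centered at $g$ and, for each $h\in K$, a balanced train of duration $T$ with transition matrix $h$. These trains share one sequence of $l$ drivers, and their parameters are continuous in $h$.

For small $\eta>0$, replace each pulse by the constant input $u_k/\eta$ on an interval of length $\eta$, and multiply the waiting times by $1-l\eta/T$. The resulting inputs have zero mean and depend continuously on $h$ in $L^1(0,T)$. As $\eta\to0$, their transition matrices tend to $h$, uniformly on $K$.

For fixed $\eta$, these inputs form a compact subset of $L^1(0,T)$. Their Fej\'er means therefore converge to them in $L^1$, uniformly in $h$. The Fej\'er means have no constant term, so they are multisines. The matrix $X(T)$ lies in $\SM$ and, by Gronwall's inequality, is Lipschitz in the input on bounded subsets of $L^1$. We obtain a continuous map $\varphi:K\to\SM$, as close to the inclusion as we wish, whose values are produced by multisines.

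In coordinates in which $g=0$, the map $h\mapsto h-\varphi(h)$ then sends $K$ into itself. By Brouwer's theorem it has a fixed point, and there $\varphi(h)=g$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:assign}}

Subtracting $\mu(F)I$ from $F$, we may assume that $\tr F=0$. Note that $m\ge2$ and $\ee^{uB_e}=I+uB_e$. Let $\CR_\tau$ be the set of transition matrices of all trains of duration $\tau$, balanced or not, with $H_e=B_e$. Put
\[
b_e(t)=\ee^{-tF}b_e,\quad c_e(t)=c_e\ee^{tF},\quad B_e(t)=b_e(t)c_e(t).
\]
A train with pulses at times $t_1\le\dots\le t_l$ has transition matrix $\ee^{\tau F}P(u)$, where
\begin{equation}\label{eq:P}
P(u)=\big(I+u_lB_{e_l}(t_l)\big)\cdots\big(I+u_1B_{e_1}(t_1)\big).
\end{equation}

We use two results from group theory.
\begin{enumerate}
\item[(a)] \emph{McLaughlin's theorem}~\cite{McLaughlin}, for the field $\R$. An irreducible subgroup of $\SL_m$ generated by groups of the form $\{I+ubc:u\in\R\}$, with $cb=0$, equals $\SL_m$ or some $\Sp(\Omega)$.
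\item[(b)] \emph{Bounded generation}, a consequence of the Bruhat decomposition~\cite[Ch.~3]{Steinberg}. Each element of $\SL_m$ or $\Sp(\Omega)$ is a product of root elements whose number is bounded in terms of $m$. For $\SL_m$ these are the matrices $I+uE_{ij}$, $i\ne j$. For $\Sp(\Omega)$ they are $I+uyy^\top\Omega$ and $I+u(yz^\top+zy^\top)\Omega$, where $y,z$ belong to a fixed symplectic basis and $y^\top\Omega z=0$.
\end{enumerate}
Step~1 below uses the classical observation that a rank-one bilinear input acts on a single vector like an additive input~\cite{GTZ}. Step~3 is a variant of Krener's maximal-rank argument~\cite{Krener}.

\smallskip
\emph{Step 1: For $\tau>0$ and nonzero $x,x'\in\R^m$, some $g\in\CR_\tau$ satisfies $gx=x'$.}

We construct times $0=t_0<t_1<\dots<t_m<\tau$, drivers $e_k$, and subspaces $L_k$ of dimension $k$, such that the set $S_k$ of all vectors $P(u)x$ produced by the first $k$ pulses contains an open dense subset of $x+L_k$. Start with $L_0=\{0\}$, and suppose that the construction has reached $k<m$.

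We claim that $B_e(t)(x+L_k)\not\subseteq L_k$ for some $e$ and some $t\in(t_k,\tau)$. Suppose not, and put $Y=\R x+L_k$. By analyticity, $B_e(t)Y\subseteq L_k$ for all $e$ and all real $t$. Let $J$ be the set of drivers $e$ for which $c_e(t)Y\ne\{0\}$ for some $t$, and hence for a dense set of $t$. For $e\in J$ it follows that $b_e(t)\in L_k$ for all $t$.

If $J\ne\emptyset$, the span of $\{b_e(t):e\in J,\ t\in\R\}$ is a nonzero subspace of $L_k$. It is $F$-invariant, it contains the range of $B_e$ for $e\in J$, and it is annihilated by $B_e$ for $e\notin J$. If $J=\emptyset$, then $\bigcap_{e,t}\ker c_e(t)$ is a proper common invariant subspace containing $x$. Both cases contradict irreducibility, which proves the claim.

Take $e_{k+1}=e$ and $t_{k+1}=t$ as in the claim. Then $b_e(t)\notin L_k$, and $c_e(t)$ does not vanish identically on $x+L_k$. Put $L_{k+1}=L_k\oplus\R b_e(t)$. The set $S_{k+1}$ contains the line $z+\R b_e(t)$ for every $z\in S_k$ with $c_e(t)z\ne0$. It therefore contains an open dense subset of $x+L_{k+1}$, and the induction is complete.

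Thus $\CR_\tau x$ contains an open dense subset of $\R^m$ for every $\tau>0$. The inverses of the elements of $\CR_\tau$ are the transition matrices of trains with drift $-F$, so the same holds for $\CR_\tau^{-1}x'$. Hence $\CR_{\tau/2}x$ meets $\CR_{\tau/2}^{-1}x'$, and concatenating two trains gives the required $g$.

\smallskip
\emph{Step 2: The matrices $I+uB_e(t)$, with $u,t\in\R$ and $e\in\CD$, generate $\SG$. The Lie algebra $\fg$ of $\SG$ contains $F$ and all $B_e$.}

Let $\SG_0$ be the group they generate. The orbit $\SG_0x$ of any $x\neq0$ contains the dense set $S_m$, so $\SG_0$ is irreducible. By (a), it is $\SL_m$ or a symplectic group. If the family is Hamiltonian, then $\SG_0\subseteq\Sp(\Omega)$, and equality follows from dimension and connectedness.

Conversely, suppose that $\SG_0=\Sp(\Omega)$. Since $\ee^{tF}$ normalizes $\SG_0$, the form $\ee^{tF^\top}\Omega\ee^{tF}$ is $\SG_0$-invariant. It therefore equals $\rho(t)\Omega$ for a scalar $\rho(t)$. Taking determinants gives $\rho(t)^m=1$, so $\rho\equiv1$ by continuity. Thus $\ee^{tF}$ and $I+uB_e$ lie in $\Sp(\Omega)$, and the family is Hamiltonian. A family that is not Hamiltonian must then have $\SG_0=\SL_m$. This proves Step~2.

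It follows that $\CR_\tau\subseteq\SG$ and that all monodromy matrices lie in $\SG$.

\smallskip
\emph{Step 3: For $\tau>0$, the set $\CR_\tau$ has interior points in $\SG$.}

Among all maps~\eqref{eq:P} with $0\le t_1\le\dots\le t_l<\tau$, and all points $u$, choose $P$ and $u^*$ so that $dP(u^*)$ has the largest rank. Let $\mathfrak m\subseteq\fg$ be the range of $dP(u^*)$, multiplied on the right by $P(u^*)^{-1}$. Take times $t_l<s_1<\dots<s_k<t<\tau$ and any product
\[
h=\big(I+v_kB_{f_k}(s_k)\big)\cdots\big(I+v_1B_{f_1}(s_1)\big).
\]
The map that sends $(u,v)$ to
\[
\big(I+vB_e(t)\big)hP(u)=h\big(I+vh^{-1}B_e(t)h\big)P(u)
\]
is a restriction of a map of the form~\eqref{eq:P}. Its rank at $(u^*,0)$ cannot exceed $\dim\mathfrak m$, so $h^{-1}B_e(t)h\in\mathfrak m$.

This inclusion holds for an open set of $(s_1,\dots,s_k,t)$. By analyticity it holds for all real values, in any order. By Step~2, $\mathfrak m$ then contains every $\SG$-conjugate of $B_e$. These conjugates span a nonzero ideal of the simple Lie algebra $\fg$. Hence $\mathfrak m=\fg$, and $P$ is a submersion at $u^*$.

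\smallskip
For $x\neq0$, let $\fn_x$ be the space of elements of $\fg$ with range in $\R x$. For $\SL_m$ it consists of the matrices $x\xi$ with $\xi x=0$. For $\Sp(\Omega)$ it is $\R xx^\top\Omega$. Its dimension $d$ does not depend on $x$, and
\begin{equation}\label{eq:zero}
NN'=0\quad\text{for all }N,N'\in\fn_x.
\end{equation}

\emph{Step 4: For all $g\in\SG$, $x\ne0$, $e\in\CD$ and $\tau>0$, the set $\{(hg)^{-1}B_e(hg):h\in\CR_\tau\}$ contains a nonempty open subset of $\fn_x$.}

Choose an interior point $h_1$ of $\CR_{\tau/2}$. By Step~1, there is $h_2\in\CR_{\tau/2}$ with $h_2h_1gx=b_e$. Then $h_0=h_2h_1$ is an interior point of $\CR_\tau$, and $N=(h_0g)^{-1}B_e(h_0g)$ is a nonzero element of $\fn_x$. For $a\in\SG$ near $I$, the matrix $h=h_0gag^{-1}$ lies in $\CR_\tau$ and gives the element $a^{-1}Na$.

These elements cover a neighborhood of $N$ in $\fn_x$. In the symplectic case, which includes $\SL_2$, choose $a$ with $ax=\rho x$ and $\rho$ near $1$; then $a^{-1}Na=\rho^{-2}N$. For $\SL_m$ with $m\ge3$, use a basis that starts with $x$, so that $N=x[\,0\ \ \xi\,]$ with $\xi\ne0$. For $a=\operatorname{diag}(1,a')$ with $a'\in\SL_{m-1}$, we get $a^{-1}Na=x[\,0\ \ \xi a'\,]$. As $a'$ ranges over a neighborhood of $I$, the rows $\xi a'$ cover a neighborhood of $\xi$.

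\smallskip
\emph{Step 5: For $\tau>0$, each element of $\SG$ is the transition matrix of a balanced train of duration $\tau$.}

There are nonzero vectors $x_1,\dots,x_K$ such that
\begin{equation}\label{eq:bg}
\SG=(I+\fn_{x_K})\cdots(I+\fn_{x_1}).
\end{equation}
Indeed, each root element in (b) is a product of at most three elements of groups $I+\fn_x$, with $x$ in a fixed finite set. For the last kind of root element, use $x=y+z,\ y,\ z$. Repeating this finite set often enough gives~\eqref{eq:bg}. We may take $K\ge|\CD|$ and choose a list $e_1,\dots,e_K$ that contains every driver.

Divide $[0,\tau]$ into $K(d+1)$ equal intervals, labeled in lexicographic order by $(k,j)$, with $1\le k\le K$ and $0\le j\le d$. We build a reference train one interval at a time. Let $g_{kj}$ be its transition matrix from time $0$ to the end of interval $(k,j)$. An open subset of $\fn_x$ lies in no proper affine subspace. By Step~4, we can therefore arrange that, for each $k$, the matrices
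\[
N_{kj}=g_{kj}^{-1}B_{e_k}g_{kj},\qquad j=0,\dots,d,
\]
are affinely independent elements of $\fn_{x_k}$.

Keep the reference train fixed, and add a pulse of strength $v_{kj}$ on $e_k$ at the end of each interval $(k,j)$. We have $(I+v_{kj}B_{e_k})g_{kj}=g_{kj}(I+v_{kj}N_{kj})$. Together with~\eqref{eq:zero}, this shows that the new transition matrix is exactly
\[
g_{Kd}\,(I+Z_K)\cdots(I+Z_1),\qquad Z_k=\sum_{j=0}^dv_{kj}N_{kj}.
\]
By affine independence, $Z_k\in\fn_{x_k}$ and $\sum_jv_{kj}\in\R$ can be prescribed independently for each $k$. By~\eqref{eq:bg}, we can choose the $Z_k$ to reach any element of $\SG$. Since every driver occurs among the $e_k$, we can choose the sums to balance the train.

Lemma~\ref{le:smooth}, with $\SM=\SG$, completes the proof.\hfill$\square$

\subsection{Proof of Theorem~\ref{th:func}}

The use of convex combinations of conjugates of the drift is standard in geometric control; see, e.g.,~\cite{Agrachev}. Here we compute the convex hull for all $A$ at once. Let $\End$ be the space of linear maps of $\fsl_n$ to itself, and write $\Ad_gY=gYg^{-1}$ and $\ad_BY=BY-YB$.

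\smallskip
\emph{Step 1: The convex hull of $\{\Ad_g:g\in\SL_n\}$ is $\End$.}

Otherwise there is a nonzero linear functional $\ell$ on $\End$ such that $f(g)=\ell(\Ad_g)$ is bounded above. Let $\Gamma$ be the group of signed permutation matrices of determinant one. For $n\ge3$, only scalar matrices commute with $\Gamma$: its diagonal elements force such a matrix to be diagonal, and the even permutations force the diagonal entries to be equal. Hence $\sum_{\gamma\in\Gamma}\Ad_\gamma=0$ on $\fsl_n$, and
\[
\sum_{\gamma\in\Gamma}f(g\gamma)=0\quad\text{for all }g\in\SL_n.
\]
So $f$ is also bounded below. For $i\ne j$, the function $u\mapsto f(g(I+uE_{ij}))$ is then a bounded polynomial, hence constant. Elementary matrices generate $\SL_n$, so $f$ is constant, and the displayed identity gives $f=0$.

On the other hand, the maps $\Ad_g$ act irreducibly on the complexification of $\fsl_n$, which is a simple Lie algebra. By Burnside's theorem they span $\End$. Thus $\ell=0$, a contradiction.

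\smallskip
\emph{Step 2: Each $g\in\SL_n$ is a product of factors $I+uB_e$, $e\in\CD$, in which the strengths on each driver sum to zero.}

For distinct $i,j,k$, the group commutator of $I+uE_{ik}$ and $I+vE_{kj}$ is $I+uvE_{ij}$. Induction along shortest paths in $(\CV,\CD)$ shows that the factors $I+uB_e$ generate all elementary matrices. Since $n\ge3$, each elementary matrix is itself such a commutator. In the commutator of two words, the strengths on each driver cancel.

\smallskip
\emph{Step 3: Conclusion.}
Let $\SM$ be the closed group of all matrices
\[
\begin{bmatrix}g&0&0\\0&\Ad_g&Q\\0&0&I\end{bmatrix},\qquad g\in\SL_n,\quad Q\in\End.
\]
In~\eqref{eq:X}, take
\[
F=\begin{bmatrix}0&0&0\\0&0&I\\0&0&0\end{bmatrix},\qquad
H_e=\begin{bmatrix}B_e&0&0\\0&\ad_{B_e}&0\\0&0&0\end{bmatrix}.
\]
With $V=\sum_ew_eB_e$, the solution has $g=\Psi(s)$ and
\[
Q(s)=\Ad_{\Psi(s)}\int_0^s\Ad_{\Psi(\sigma)^{-1}}d\sigma .
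\]
The same formula holds for trains, with $\Psi$ piecewise constant.

Let $\theta_k\ge0$ be finitely many numbers with sum one, and let $g_k,g\in\SL_n$. By Step~2, a balanced train of duration $\pi$ can hold $\Psi$ at $g_k^{-1}$ for a time $\pi\theta_k$, for each $k$, and then jump to $g$. This gives $Q=\pi\Ad_g\sum_k\theta_k\Ad_{g_k}$. By Step~1, such trains reach all of $\SM$.

Lemma~\ref{le:smooth} now provides a multisine of period $2\pi$ with $\Psi(2\pi)=I$ and $Q(2\pi)=2\pi\CL$. Applying $Q(2\pi)$ to $A-\mu(A)I$ and comparing with~\eqref{eq:avg} proves the theorem.\hfill$\square$

\subsection{Proof of Lemma~\ref{le:blocks}}

Split $b_e$ and $c_e$ into blocks $b_{e,p}$ and $c_{e,p}$. Let $\beta(e)$ be the last $p$ with $b_{e,p}\ne0$, and let $\gamma(e)$ be the first $p$ with $c_{e,p}\ne0$. Since $b_ec_e$ is block upper triangular, $\beta(e)\le\gamma(e)$. Thus $B_{e,p}=b_{e,p}c_{e,p}$ is nonzero exactly when $\beta(e)=\gamma(e)=p$. In that case $c_{e,p}b_{e,p}=c_eb_e=0$. This proves (i).

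If $e\to f$, triangularity of $A$ gives
\[
\beta(f)\le\gamma(f)\le\beta(e)\le\gamma(e).
\]
Along a closed walk, all these numbers must be equal. Hence each cluster lies in one set $\CD_p$. Moreover,
\begin{equation}\label{eq:markov}
c_fA^kb_e=c_{f,p}A_p^kb_{e,p}\qquad(e,f\in\CD_p,\ k\ge0).
\end{equation}

Fix $e\in\CD_p$. Let $J$ consist of $e$ and the drivers reachable from it within $\CD_p$, and let $L$ be the span of the vectors $A_p^kb_{f,p}$ with $f\in J$ and $k\ge0$. By~\eqref{eq:markov} and the Cayley--Hamilton theorem, any $f'\in\CD_p$ with $c_{f',p}L\neq\{0\}$ satisfies $f\to f'$ for some $f\in J$, and so belongs to $J$. Therefore $L$ is invariant under $A_p$ and all $B_{f',p}$. By irreducibility, $L$ is the whole space of block $p$.

It follows that $c_{f',p}L\ne\{0\}$ for every $f'\in\CD_p$. So every $f'\in\CD_p$ is reached from $e$ by a walk of positive length, and $\CD_p$ is a cluster. By~\eqref{eq:markov}, block $p$ realizes $\Theta_{\CD_p}$. We have just shown that this realization is controllable. Its unobservable subspace is a proper common invariant subspace, hence zero. The realization is thus minimal, which proves (ii).

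If $\CD_p=\emptyset$, then $A_p$ alone is irreducible. It is either a scalar or a $2\times2$ matrix with nonreal eigenvalues, and (iii) follows.\hfill$\square$

\subsection{Proofs of Theorem~\ref{th:main} and Corollary~\ref{co:all}}

Work in an irreducible block form. For any control supported on $\CD$, the matrix $\Phi(t)$ is block upper triangular. Its diagonal block $\Phi_p(t)$ is the transition matrix of $A_p+\sum_ew_e(t)B_{e,p}$. Each $B_{e,p}$ has trace zero, so Liouville's formula gives $\det\Phi_p(t)=\ee^{t\tr A_p}$. Hence $\|\Phi_p(t)\|\ge\ee^{t\mu(A_p)}$.

By~\eqref{eq:muD}, in the original basis we have $\|\Phi(t)\|\ge c\,\ee^{t\mu_\CD}$ for some $c>0$ and all $t\ge0$. Thus $\lambda(W)\ge\mu_\CD$, and asymptotic stability is impossible if $\mu_\CD\ge0$.

Conversely, apply Corollary~\ref{co:simul} with $M_p=\ee^{T\mu(A_p)}I$ whenever $\CD_p\ne\emptyset$. By Lemma~\ref{le:blocks}(iii), the other blocks also have spectral radius $\ee^{T\mu(A_p)}$. Hence $\lambda(W)=\mu_\CD$, and the system is exponentially stable if $\mu_\CD<0$. This proves Theorem~\ref{th:main}.

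For the corollary, order the SCCs so that $A$ is block upper triangular with diagonal blocks $A^{(q)}$. Every vibrational control has the same block structure. The determinant of the $q$th diagonal block of $\Phi(t)$ is
\[
\exp\Big(t\tr A^{(q)}+\sum_{i\in\CV_q}\int_0^tw_{ii}(s)\,ds\Big).
\]
The integrals are bounded, since each $w_{ii}$ is periodic with zero mean. Necessity and the lower bound on the rate follow as above.

Now let $\CD$ be the set of all links. We show that this block form is irreducible. Blocks of size one need no argument. In a larger block, let a common invariant subspace contain a vector $x$ with $x_j\ne0$. Some link $(j,i)$ lies in the SCC, so the subspace contains $\mathbf e_i$. Following paths from $i$, it contains every basis vector of the block. Thus $\mu_\CD=\max_q\mu(A^{(q)})$ by~\eqref{eq:muD}, and Theorem~\ref{th:main} gives the rest.\hfill$\square$

\subsection{Proof of Theorem~\ref{th:universal}}

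We take $V$ block diagonal with respect to the SCCs. On an SCC with one node, set $V=0$. On an SCC with at least three nodes, use Theorem~\ref{th:func} with $\CL=0$.

On an SCC with two nodes, both links are drivers. Put $R=E_{21}-E_{12}$ and $V(s)=\alpha\cos(s)R$, where $2\alpha$ is a zero of the Bessel function $J_0$. Then $\Psi(s)=\ee^{\alpha\sin(s)R}$. Write $A^{(q)}=\mu(A^{(q)})I+\omega R+S$, with $S$ symmetric and of trace zero. Since $SR=-RS$, we have $\Psi^{-1}S\Psi=S\ee^{2\alpha\sin(s)R}$, whose mean is $J_0(2\alpha)S=0$.

In all three cases, $V$ does not depend on the weights, and the averaged block differs from $\mu(A^{(q)})I$ by a skew-symmetric matrix. The monodromy matrix is block triangular, so the growth rate is the largest growth rate of a diagonal block. Lemma~\ref{le:avg}, applied to each block, gives the bound. The last assertion follows from Corollary~\ref{co:all}.\hfill$\square$

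\subsection{Proof of Theorem~\ref{th:min}}

The triangular form given by the SCCs can be refined to an irreducible block form. By~\eqref{eq:muD} and Theorem~\ref{th:main}, the system is stabilizable through $\CD$ exactly when each $A^{(q)}$ is stabilizable through the drivers inside $\CV_q$. Hurwitz blocks need no driver. By Corollary~\ref{co:all}, every other block has negative trace, and hence at least two nodes. We may therefore assume that $\BG$ is strongly connected, $n\ge2$, $\tr A<0$, and $A$ is not Hurwitz. We drop the index $q$.

For a driver set $\CD$, let $B$ have the columns $b_e$ and let $C$ have the rows $c_e$. Outside a proper algebraic set of weights, the following hold.
\begin{enumerate}
\item[(G1)] $\rank A=\nu$, which is the largest rank of a matrix supported on $\CE$.
\item[(G2)] For all $i,j$, we have $(A^k)_{ji}\ne0$ for some $0\le k<n$.
\item[(G3)] For every nonempty $\CD$, the pair $(A,B)$ is controllable if $\rank[A\ \ B]=n$, and $(C,A)$ is observable if $\rank[A^\top\ \ C^\top]=n$.
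\end{enumerate}
Here (G1) follows by expanding minors, and (G2) follows from strong connectivity. For (G3) we use the structural controllability theorem~\cite{Lin,SP}: if every node is reachable from an input and $[A\ \ B]$ has generic rank $n$, then $(A,B)$ is controllable outside a proper algebraic set. We apply it, and its dual, to each of the finitely many driver sets. Fixing the nonzero entries of $B$ and $C$ at one only rescales inputs and outputs.

We claim that the system is stabilizable through $\CD$ if and only if
\begin{equation}\label{eq:ranks}
\CD\ne\emptyset,\qquad\rank[A\ \ B]=\rank[A^\top\ \ C^\top]=n.
\end{equation}
A driver is needed because $A$ is not Hurwitz. If the first rank is less than $n$, a nonzero linear function of the state is conserved under every control on $\CD$. If the second is less than $n$, a nonzero state is an equilibrium under every such control. Conversely, assume~\eqref{eq:ranks}. By (G2), $\CD$ is a single cluster. By (G3), its modes are all the eigenvalues of $A$. Thus $\mu_\CD=\mu(A)<0$, which proves the claim.

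If $\delta=0$, then $A$ is invertible, and every nonempty $\CD$ satisfies~\eqref{eq:ranks}.

Let $\delta>0$. Condition~\eqref{eq:ranks} requires at least $\delta$ drivers with $b_e$ outside the column space of $A$, and at least $\delta$ drivers with $c_e$ outside its row space. No link has both properties. If one did, then $\ker(A+b_ec_e)=\ker A\cap\ker c_e$ would have dimension $\delta-1$. The matrix $A+b_ec_e$, which is supported on $\CE$, would then have rank $\nu+1$, contradicting (G1). Hence $|\CD|\ge2\delta$.

To attain this bound, choose $\delta$ vectors $\mathbf e_i$ that complete the column space of $A$, and take a link entering each such node $i$. Likewise, choose $\delta$ rows $\mathbf e_j^\top$ that complete the row space, and take a link leaving each such node $j$. These links exist by strong connectivity, and together they satisfy~\eqref{eq:ranks}.\hfill$\square$

\end{document}
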